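# Sharp asymptotic iteration bounds for a Mehrotra predictor-corrector algorithm with variable target in strictly complementary semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the factor $\log\varepsilon^{-1}$ in the complexity bound of the algorithm of Pirhaji, Zangiabadi, and Mansouri can be reduced by tuning its target parameter. The neighborhood $\mathcal N(\tau,\beta)$ is fixed. Each iteration may use any target in $(0,\tau]$, and it takes either the longest step or a step of size at most $\frac12$. We construct a strictly complementary problem of order 8, and starting points, for which every such run with the Nesterov–Todd direction needs $\Omega(\sqrt{\log\varepsilon^{-1}})$ iterations. Conversely, on every fixed strictly complementary problem an explicit schedule needs $O(\sqrt{\log\varepsilon^{-1}})$ iterations as $\varepsilon\to0$, for the Nesterov–Todd and the Helmberg–Kojima–Monteiro directions. For $\tau\le\frac1{10}$ the leading constants of the two bounds agree. In the same setting, ratios of consecutive duality gaps asymptotic to $c/k$ are always attainable if $c>\frac16$, and are impossible in the example if $c<\frac16$.

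**Key words:** Semidefinite optimization, Mehrotra-type predictor-corrector algorithm, lower complexity bound, superlinear convergence

## 1. Introduction

Interior-point methods (IPMs) solve semidefinite optimization (SDO) problems in a polynomial number of iterations. Most implementations follow Mehrotra [9] and compute a predictor and a corrector from one factorization. The usual search directions are those of Nesterov–Todd (NT) and Helmberg–Kojima–Monteiro (HKM).

Ai and Zhang [1] obtained the iteration bound of short-step methods in a wide neighborhood, and Li and Terlaky [6] extended their method to SDO. Pirhaji et al. [13] added a corrector and, following [18], combined the two directions along an ellipse, as in the arc-search methods of Yang [19]. Their bounds are $O(\sqrt n\log\varepsilon^{-1})$ for NT and $O(n\log\varepsilon^{-1})$ for HKM. Their target parameter is fixed, which forces linear convergence. It is therefore natural to ask what can be gained by changing the target during the run.

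Lower bounds for IPMs were given by Todd and Ye [16], Deza et al. [3], Mut and Terlaky [12], and Allamigeon et al. [2], among others. These concern families of linear problems of growing size. The present question concerns one fixed problem as $\varepsilon\to0$.

The closest earlier work is on local convergence. Kojima et al. [5] gave an example showing the difficulty of obtaining superlinear convergence in SDO unless the iterates approach the solution tangentially to the central path. Potra and Sheng [14] and Sim [15] gave sufficient conditions for superlinear convergence. Luo et al. [8] obtained it under strict complementarity by shrinking the neighborhood with separate centering steps. Recently, Mohammad-Nezhad et al. [10] obtained it for a higher-order method that also recenters, under a regularity condition. Yamashita and Yang [17] studied one-factorization arc-search methods with an amplified second-order term and proved an $O(n\log\varepsilon^{-1})$ bound. We know of no earlier matching bounds of the kind proved below.

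Our aim is to find the best rate that tuning can give the algorithm of [13]. We keep its neighborhood $\mathcal N(\tau,\beta)$, its Newton systems, and its ellipse. We allow any target in $(0,\tau]$ at each iteration, and either its longest step or a shorter step of size at most $\frac12$. For the NT direction and $\tau\le\frac1{10}$, we prove that the least possible number of iterations, on the worst strictly complementary problem, is

$$(1+o(1))\sqrt{\frac{2\log\varepsilon^{-1}}{\Lambda(\tau)}},\qquad \Lambda(\tau):=\log\frac1{(1-\tau)(1-2\tau)},$$

where the term $o(1)$ depends on the problem and the starting point. For $\frac1{10}<\tau\le\frac14$ the order is the same. We also prove that $\frac1{6k}$ is the threshold for the ratio of consecutive gaps. The lower bounds hold even if the targets are chosen with full knowledge of the problem. The upper bounds hold for HKM as well.

Section 2 recalls the necessary tools, and Section 3 states the algorithm. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 lists the questions left open.

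The notation is as follows. $S^n$ is the space of real symmetric matrices of order $n$, with $\langle X,S\rangle=\mathrm{Tr}(XS)$, and $\|\cdot\|$ is the Frobenius norm. $Q^+$ and $Q^-$ are the positive and negative parts of $Q\in S^n$, so that $Q=Q^++Q^-$. The conjugate transpose of a complex matrix $M$ is $M^*$. Logarithms are natural.

## 2. Semidefinite optimization and preliminaries

Consider the primal-dual pair

$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

We assume that the $A_i$ are linearly independent, so $y$ can be omitted, and that the set $\mathcal F^0$ of strictly feasible pairs $(X,S)$ is nonempty. Put $\mathcal L=\{Z\in S^n:\langle A_i,Z\rangle=0,\ i\le m\}$ and $\mu=\langle X,S\rangle/n$. For $\tau\in(0,\frac14]$ and $\beta\in(0,\frac12]$, the Ai–Zhang neighborhood is

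$$\mathcal N(\tau,\beta)=\big\{(X,S)\in\mathcal F^0:\ \|(\tau\mu I-X^{1/2}SX^{1/2})^+\|\le\beta\tau\mu\big\}.$$

Let $H_P(M)=\frac12[PMP^{-1}+(PMP^{-1})^T]$, where $P=W^{1/2}$. The NT direction uses the matrix $W\succ0$ with $WXW=S$. The HKM directions use $W=S$ or $W=X^{-1}$. In all three cases $PXSP^{-1}$ is symmetric and the Newton systems below are uniquely solvable [11]. Moreover,

$$H_P(M)=0\iff WM+M^TW=0.\tag{1}$$

It follows from (1) that the directions are invariant under the scalings $(X,S)\mapsto(TXT^T,\,cT^{-T}ST^{-1})$ with $T$ nonsingular and $c>0$.

The central path $(X_\mu,S_\mu)\in\mathcal F^0$ is defined by $X_\mu S_\mu=\mu I$. A problem is *strictly complementary* if some optimal pair satisfies $X+S\succ0$.

**Lemma 2.1** ([8]; see also [4]) *For a strictly complementary problem, the central path converges as $\mu\to0$ to an optimal pair $(X^*,S^*)$ with $X^*+S^*\succ0$, and $\|X_\mu-X^*\|+\|S_\mu-S^*\|=O(\mu)$.*

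## 3. The predictor-corrector algorithm with variable target

Given $(X,S)\in\mathcal N(\tau,\beta)$ and a target $\tau_k\in(0,\tau]$, put $R=\tau_k\mu I-PXSP^{-1}$. The predictor and the corrector are the elements of $\mathcal L\times\mathcal L^\perp$ that satisfy

$$H_P(X\Delta S^a+\Delta X^aS)=R^-+\sqrt n\,R^+,\qquad H_P(X\Delta S^c+\Delta X^cS)=-H_P(\Delta X^a\Delta S^a).\tag{2}$$

With $g(\alpha)=1-\sqrt{1-\alpha^2}\le\alpha^2$, the search arc is

$$(X(\alpha),S(\alpha))=(X,S)+\alpha(\Delta X^a,\Delta S^a)+2g(\alpha)(\Delta X^c,\Delta S^c),\qquad 0\le\alpha\le1.\tag{3}$$

Taking traces gives $\mu(\alpha)=\mu+\alpha\big[(\tau_k-1)\mu+\frac{\sqrt n-1}{n}\mathrm{Tr}(R^+)\big]$. Since $\|R^+\|\le\beta\tau\mu$, we obtain

$$(1-\alpha+\alpha\tau_k)\mu\le\mu(\alpha)\le(1-\alpha/2)\mu,\tag{4}$$

with equality on the left if $R^+=0$.

**The algorithm**

- **Input parameters:** $\varepsilon>0$, $\tau\in(0,\frac14]$, $\beta\in(0,\frac12]$, and $(X^0,S^0)\in\mathcal N(\tau,\beta)$.
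- **Step 0:** Put $k=0$.
- **Step 1:** Stop if $n\mu_k\le\varepsilon$.
- **Step 2:** Choose any $\tau_k\in(0,\tau]$ and solve (2).
- **Step 3:** Find the largest $\bar\alpha_k\in[0,1]$ such that the arc (3) stays in $\mathcal N(\tau,\beta)$ on $[0,\bar\alpha_k]$.
- **Step 4:** Take $\alpha_k=\bar\alpha_k$, or any $\alpha_k\in[0,\min\{\bar\alpha_k,\frac12\}]$. Move to $(X(\alpha_k),S(\alpha_k))$, increase $k$ by one, and return to Step 1.

The algorithm of [13] is the case $\tau_k=\tau$, $\alpha_k=\bar\alpha_k$. By (4), it has $\mu_{k+1}\ge\tau\mu_k$.

A *run* is an infinite sequence generated by Steps 2–4. For a given problem, direction, and starting point, $K(\varepsilon)$ denotes the least $k$ such that some run has $n\mu_k\le\varepsilon$.

## 4. Lower complexity bound

### 4.1. The example

For $v=(\kappa,\mu,u)\in\mathbb R\times\mathbb R\times\mathbb C$, define

$$U(v)=\begin{pmatrix}1+\kappa&u\\ \bar u&\mu\end{pmatrix},\qquad V(v)=\begin{pmatrix}\mu&iu\\ -i\bar u&1-\kappa\end{pmatrix},$$

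and put $X(v)=\mathrm{diag}(U(v),V(v))$ and $S(v)=\mathrm{diag}(V(v),U(v))$. We regard these as elements of $S^8$ by replacing each complex entry $a+ib$ with $\left(\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right)$. The example is

$$\min\{\langle S(0),X(v)\rangle:\ X(v)\succeq0\}.\tag{5}$$

Its objective equals $4\mu$. The subspace $\mathcal L$ consists of the matrices $X(v)-X(0)$.

We have $\mathrm{Tr}[(U(v)-U(0))(V(v)-V(0))]=0$ for all $v$. By polarization, $S(v)-S(0)\in\mathcal L^\perp$. Hence $(X(v),S(v))\in\mathcal F^0$ whenever $U(v),V(v)\succ0$, and the normalized gap of this pair is $\mu$.

The primal optimal set is the segment $\mu=u=0$, $|\kappa|\le1$. The problem is strictly complementary because $X(0)+S(0)=I$.

Call $v$ *regular* if $(X(v),S(v))\in\mathcal N(\tau,\beta)$, $\kappa>0$, and $u\ne0$. For instance, $(\frac14,1,\frac14)$ is regular for all $\tau$ and $\beta$. There are also regular points arbitrarily close to any point of the central path. The rest of this section concerns the NT direction.

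### 4.2. Technical results

Let $v$ be regular, and define

$$t=\frac{|u|^2}{\mu},\qquad p=\sqrt{1+\kappa-t},\qquad q=\sqrt{1-\kappa-t},$$

$$\chi=pq,\qquad s=\frac{(p+q)^2}4,\qquad \nu=\frac{p-q}{p+q},\qquad r=\chi+t,\qquad D=1+\chi .$$

Then $0<\nu<1$, and direct calculation gives

$$\kappa=2s\nu,\quad \chi=s(1-\nu^2),\quad 1-t=s(1+\nu^2),\quad D=2s+t,\quad 1-\chi^2=\nu^2D^2+tD(1-\nu^2).\tag{6}$$

In particular, $\chi\le s\le1-t$, $r\le1$, and $\nu D\le1$.

The matrix $XS/\mu$ has two eigenvalues $\lambda_1<\lambda_2$, each of multiplicity four. They satisfy $\lambda_1+\lambda_2=2$ and $\lambda_1\lambda_2=\chi^2$. The inequality defining $\mathcal N(\tau,\beta)$ thus reads

$$\lambda_1=1-\sqrt{1-\chi^2}\ \ge\ (1-\beta/2)\tau.\tag{7}$$

Put $x=(\tau_k-\lambda_1)^+$, and define $\theta$, $\sigma$, and $\xi$ by

$$\theta=1+\frac{(\sqrt8-1)x}{\lambda_2-\lambda_1},\qquad \xi=\theta\sigma=\tau_k+(\theta-1)\lambda_2 .$$

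Comparing eigenvalues shows that $R^-+\sqrt8R^+=\theta H_P(\sigma\mu I-XS)$. If $R^+=0$, then $\theta=1$ and $\sigma=\tau_k$. Finally, put

$$\alpha_1=\theta\alpha,\qquad \alpha_2=2\theta^2g(\alpha),\qquad \rho=\frac{\chi-\sigma r}{2s},\qquad \Theta=\frac{(\rho-\sigma)^2}{1+\nu^2},\qquad\omega=1+i\nu .$$

The next lemma computes one iteration exactly.

**Lemma 4.1** *The point of the arc (3) with step size $\alpha$ is $(X(v_+),S(v_+))$, where*

$$\frac{\mu_+}{\mu}=1-\alpha_1(1-\sigma),\qquad \frac{u_+}{u}=\frac{J_1+i\nu J_2}{\omega},\qquad \kappa_+=\nu(D\Gamma-tJ_2),$$

*with*

$$J_1=1-\alpha_1(1-\rho)-\alpha_2\frac D{2s}\big(\rho(1-\rho)+\nu^2\Theta\big),\qquad J_2=\frac{\mu_+}\mu-\alpha_2\Theta,$$

$$\Gamma=1-\alpha_1\sigma-\alpha_2\sigma(1-\sigma).$$

**Proof** It suffices to solve (2) with predictor right-hand side $H_P(\sigma\mu I-XS)$, and to use the weights $\alpha_1,\alpha_2$ in (3). By uniqueness, it is enough to exhibit solutions of the form $\Delta X=\mathrm{diag}(\Delta U,\Delta V)$, $\Delta S=\mathrm{diag}(\Delta V,\Delta U)$ that arise from an increment of $v$.

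Let $W$ now denote the positive definite matrix of order two with $WUW=V$. The NT matrix of $(X,S)$ is $\mathrm{diag}(W,W^{-1})$. By (1), the first block of each Newton equation has the form $WM+M^*W=0$. The second block is $W^{-1}M^*+MW^{-1}=0$, which is equivalent to it.

Apply $(U,V)\mapsto(TUT^*,\mu^{-1}T^{-*}VT^{-1})$ with $T=\mathrm{diag}(1,\mu^{-1/2}u/|u|)$. This preserves the form of $U$ and $V$ and the Newton equations. We may therefore assume that $\mu=1$ and $u=\eta:=\sqrt t$.

By the Cayley–Hamilton theorem, $W$ is a positive multiple of $pV+q\,\mathrm{adj}\,U$. Up to a positive factor, then,

$$W=\begin{pmatrix}1&w\\ \bar w&r\end{pmatrix},\qquad w=\tfrac12(1+i)(i+\nu)\eta .$$

For real $f_0,f_1,f_2$ and complex $f_3,f_4$, write

$$M=[f_0,f_1,f_2,f_3,f_4]:=\begin{pmatrix}f_0+f_1-itf_2&(1+i)\eta f_3\\ (1-i)\eta\bar f_4&f_0-f_1+itf_2\end{pmatrix},$$

and define

$$\ell_1=f_1+t\,\mathrm{Im}(\omega f_4),\qquad \ell_2=f_3+rf_4-t\bar\omega f_2 .$$

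The Hermitian matrix $N=WM+M^*W$ has $\mathrm{Tr}(W^{-1}N)=4f_0$. If $f_0=0$, then $N_{11}=2\ell_1$ and $N_{12}=(1+i)\eta\ell_2$. Hence $N=0$ if and only if $f_0=\ell_1=\ell_2=0$.

For an increment $(\Delta\kappa,\Delta\mu,\eta z)$ of $v$, multiplication gives $UV=[1,\kappa,1,1+i\kappa,1]$ and

$$U\Delta V+\Delta UV=[\Delta\mu,\ \Delta\kappa+\kappa\Delta\mu,\ 2\,\mathrm{Re}\,z,\ (1+i\kappa)z+i\Delta\kappa,\ z+\Delta\mu],$$

$$\Delta U\Delta V=[0,\ \Delta\kappa\Delta\mu,\ |z|^2,\ iz\Delta\kappa,\ z\Delta\mu].$$

Put $\zeta=\omega z$. By (6), $(1+r-t)+i(\kappa+t\nu)=D\omega$, and we obtain the following values.

| $M$ | $f_0$ | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| $UV-\sigma I$ | $1-\sigma$ | $\nu D$ | $D\omega$ |
| $U\Delta V+\Delta UV$ | $\Delta\mu$ | $\Delta\kappa+t\,\mathrm{Im}\,\zeta+\nu D\Delta\mu$ | $D\zeta-t\bar\zeta+i\Delta\kappa+r\Delta\mu$ |
| $\Delta U\Delta V$ | $0$ | $\Delta\mu(\Delta\kappa+t\,\mathrm{Im}\,\zeta)$ | $z(-t\bar\zeta+i\Delta\kappa+r\Delta\mu)$ |

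The predictor makes the sum of the first two rows vanish. Since $D-t=2s$, it is given by

$$\Delta\mu^a=\sigma-1,\qquad \Delta\kappa^a+t\,\mathrm{Im}\,\zeta^a=-\nu D\sigma,\qquad \zeta^a=\rho-1+i\nu(\sigma-1).$$

For this increment the third row is $(0,\ \nu D\sigma(1-\sigma),\ -D\Xi)$, where $\Xi=\zeta^a(\zeta^a+\omega)/\omega$. Using $\zeta^a+\omega=\sigma\omega+(\rho-\sigma)$, we find

$$\Xi=-\rho(1-\rho)-\nu^2\Theta-i\nu\big(\sigma(1-\sigma)+\Theta\big).$$

The second row for the corrector must cancel these values. Hence

$$\Delta\mu^c=0,\qquad \Delta\kappa^c+t\,\mathrm{Im}\,\zeta^c=-\nu D\sigma(1-\sigma),\qquad \zeta^c=-\frac D{2s}\big(\rho(1-\rho)+\nu^2\Theta\big)-i\nu\Theta .$$

Consequently $\omega u_+/u=\omega+\alpha_1\zeta^a+\alpha_2\zeta^c=J_1+i\nu J_2$. Since $\kappa+t\nu=\nu D$, we also get $\kappa_++t\nu J_2=\nu D\Gamma$. □

**Lemma 4.2** *At a regular point,*

$$1\le\theta\le1.071,\qquad \sigma\le\xi\le\min\{1.51\tau_k,\ 2.02\lambda_1\},$$

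$$\chi\ge\tau,\qquad \frac\tau{20}\le\rho\le\frac12,\qquad 1-2\rho\ge\sigma\tau,\qquad\Theta\le\frac14 .$$

**Proof** If $x=0$, the bounds on $\theta$ and $\xi$ are clear. Otherwise, (7) gives $\lambda_1\ge\frac34\tau_k$, that is, $x\le\tau_k/4$. Since $\lambda_2-\lambda_1=2(1-\tau_k+x)$, we have

$$\theta-1\le\frac{(\sqrt8-1)\tau_k}{8-6\tau_k}\le0.2814\,\tau_k,\qquad \xi=\tau_k+(\theta-1)+\frac{\sqrt8-1}2x\le1.51\,\tau_k\le2.02\,\lambda_1 .$$

In both cases, $\chi^2\ge\lambda_1\ge\frac34\tau\ge\tau^2$ and $\sigma^2\le0.3775\cdot2.02\,\lambda_1\le0.81\chi^2$. Hence $\chi/20\le\rho\le\chi/(2s)\le\frac12$. Also, $1-2\rho=\nu^2+\sigma r/s\ge\sigma\chi$. The last bound follows from $\rho,\sigma\in[0,\frac12]$. □

The next lemma says that the iterates approach the center $\kappa=0$ of the optimal segment at most geometrically.

**Lemma 4.3** *Let $v$ be regular and $\alpha\in[0,1]$.*

*(a) If $R^+=0$, then $\kappa_+\ge(1-\tau_k)(1-2\tau_k)\kappa$.*

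*(b) In all cases, $\kappa_+\ge\kappa/100$.*

*(c) If $\tau\le\frac1{10}$ and $\kappa\le\frac18$, then $\kappa_+\ge(1-\tau)(1-2\tau)\kappa$.*

**Proof** Put $\Gamma'=\Gamma-\mu_+/\mu=\alpha_1(1-2\sigma)-\alpha_2\sigma(1-\sigma)$. Lemma 4.1, (6), and $\Theta\ge0$ give

$$\frac{\kappa_+}{\kappa}\ge\Gamma+\frac t{2s}\Gamma'.\tag{8}$$

Since $g(\alpha)\le\alpha$ and $1\le\theta\le1.071$,

$$\Gamma\ge1-\alpha f(\xi),\qquad \Gamma'\ge\alpha h(\xi),\qquad\text{where } f(\xi)=3.142\xi-2\xi^2,\quad h(\xi)=1-4\xi+2\xi^2 .$$

On the range $0\le\xi\le0.3775$, $f$ increases and $h$ decreases.

(a) Here $\theta=1$ and $\xi=\tau_k\le\frac14$. Thus $\Gamma'\ge0$ and $\Gamma\ge1-\tau_k-2\tau_k(1-\tau_k)$.

(b) If $\xi\le0.29$, then $\Gamma'\ge0$ and $\Gamma\ge0.098$. For larger $\xi$, we use $\lambda_1\ge\xi/2.02$, $s\ge\sqrt{\lambda_1(2-\lambda_1)}$, and $t\le1-s$ to obtain the following bounds.

| Range of $\xi$ | $s\ge$ | $t/(2s)\le$ | $\Gamma\ge$ | $\Gamma'\ge$ |
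|---|---|---|---|---|
| $(0.29,\,0.36]$ | $0.5$ | $0.5$ | $0.128$ | $-0.181$ |
| $(0.36,\,0.3775]$ | $0.569$ | $0.38$ | $0.098$ | $-0.225$ |

In each row, the right-hand side of (8) exceeds $0.01$.

(c) By (a), we may assume that $R^+\ne0$, so $\lambda_1<\frac1{10}$. Then $(1-t)^2=\chi^2+\kappa^2<0.19+\frac1{64}<\frac14$, and hence $s<\frac12<t$. Since $\xi\le1.51\tau$, we have $h(\xi)>0$ and

$$f(\xi)-\tfrac12h(\xi)\le5.142\xi-\tfrac12\le7.77\tau-5\tau\le3\tau-2\tau^2 .$$

The claim follows from (8). □

We now show that an iteration cannot reduce $u$ sharply and also reduce $\kappa$ appreciably.

**Lemma 4.4** *Let $0<\delta\le(\tau/80)^2$ and $c_\delta=\tau^2\delta/30$. Every iteration from a regular point satisfies at least one of the following:*

*(I) $|u_+|\ge c_\delta|u|$;*

*(II) $|u_+|\ge c_\delta\kappa|u|$ and $\kappa_+\ge(1-3\delta)\kappa$.*

*In particular, the new point is regular.*

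**Proof** Put $J=|J_1+i\nu J_2|$, so that $|u_+|\ge J|u|/\sqrt2$. Since $\nu\ge\kappa/2$, the first inequality in (II) holds whenever $|J_2|\ge\delta$. Four cases cover Step 4.

*Case 1: $\mu_+\le\delta\mu$.* By (4), $\tau_k\le\delta$ and $\alpha\ge1-\delta$. Hence $R^+=0$, $\sigma\le\tau/40$, and $\alpha_2\ge1$. Lemma 4.2 gives $\Theta\ge\frac12(\tau/40)^2\ge2\delta$, so $J_2\le-\delta$. Together with Lemma 4.3(a), this proves (II).

*Case 2: $\mu_+>\delta\mu$ and $\alpha=1$.* Here $\sigma\ge\mu_+/\mu>\delta$, $\alpha_1\ge1$, and $\alpha_2\ge2$. Since $D\ge2s$,

$$J_1\le\rho-2\rho(1-\rho)=-\rho(1-2\rho)\le-\tau^2\delta/20 .$$

Thus (I) holds.

*Case 3: $\mu_+>\delta\mu$ and $\alpha=\bar\alpha_k<1$.* The new point satisfies (7) with equality, so $\chi_+\le\chi$. We may assume that $J\le1$, since otherwise (I) holds. Then $t_+\le tJ^2/\delta$, and Lemmas 4.1 and 4.3 give $0<\kappa_+\le\nu D+tJ$. Therefore

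$$1-\chi_+^2\le2t_++\kappa_+^2\le\nu^2D^2+tJ(2/\delta+3).$$

On the other hand, (6) and $1-\nu^2\ge\chi\ge\tau$ give $1-\chi^2\ge\nu^2D^2+t\tau$. As $t>0$, it follows that $J\ge\tau\delta/5$. Thus (I) holds.

*Case 4: $\alpha\le\frac12$.* Here $\alpha_1\le0.54$ and $\alpha_2\le0.6\alpha_1\le0.33$. Also, $\rho(1-\rho)+\nu^2\Theta\le\frac38$. If $t\le2s$, then $J_1\ge0.46-0.33\cdot\frac34>\frac15$, and (I) holds.

If $t>2s$, then $\chi\le s<\frac13$, so $\sigma\le2.02\chi^2<0.225$. Hence $\Gamma'\ge\alpha_1(1-2.6\sigma)\ge0$, and (8) gives

$$\kappa_+/\kappa\ge\Gamma+\Gamma'\ge1+\alpha_1(1-4.2\sigma)\ge1 .$$

Moreover, $J_2\ge\frac12-\frac{0.33}4>\delta$. Thus (II) holds.

In every case $u_+\neq0$, and $\kappa_+>0$ by Lemma 4.3(b). □

### 4.3. Iteration bound

**Theorem 4.5** *Apply the algorithm with the NT direction to problem (5), starting at a regular point. Let $\Lambda_0=\Lambda(\tau)$ if $\tau\le\frac1{10}$, and $\Lambda_0=\log100$ otherwise. Then:*

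*(i)* $\displaystyle\liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\sqrt{\log\varepsilon^{-1}}}\ge\sqrt{\frac2{\Lambda_0}}$.

*(ii) Every run satisfies* $\displaystyle\limsup_{k\to\infty}\,k\,\frac{\mu_{k+1}}{\mu_k}\ge\frac16$.

**Proof** All iterates are regular by Lemma 4.4. Since $V\succ0$ and $\kappa_k>0$, we have $\mu_k>|u_k|^2$.

(i) Fix $\delta$ as in Lemma 4.4, and put $\hat\kappa_j=\min\{\kappa_j,\frac1{800}\}$. By Lemma 4.3, every iteration satisfies $\hat\kappa_{j+1}\ge e^{-\Lambda_0}\hat\kappa_j$. An iteration of type (II) satisfies $\hat\kappa_{j+1}\ge e^{-4\delta}\hat\kappa_j$.

Suppose that $l$ of the first $k$ iterations are of type (I). The others are of type (II). Then $\kappa_j\ge\hat\kappa_0e^{-\Lambda_0l-4\delta k}$ for all $j\le k$, and hence

$$\log\frac{|u_0|}{|u_k|}\le k\log\frac1{c_\delta}+(k-l)\Big(\log\frac1{\hat\kappa_0}+\Lambda_0l+4\delta k\Big).$$

Since $l(k-l)\le k^2/4$, we obtain

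$$\log\mu_k^{-1}\le\big(\tfrac12\Lambda_0+8\delta\big)k^2+O(k),$$

uniformly over all runs. As $\delta$ can be arbitrarily small, (i) follows.

(ii) Suppose that $\mu_{k+1}/\mu_k\le c/k$ for all large $k$, where $0<c<\frac16$. By (4), $\tau_k\le c/k$, so eventually $R^+=0$. Lemma 4.3(a) then gives $\kappa_{k+1}\ge(1-3c/k)\kappa_k$, and so $\kappa_k=\Omega(k^{-3c})$.

Both alternatives in Lemma 4.4 imply $|u_{k+1}|\ge c_\delta\kappa_k|u_k|$. Therefore $\log\mu_k^{-1}\le6c\,k\log k+O(k)$. However, our supposition gives $\log\mu_k^{-1}\ge k\log k-O(k)$, a contradiction. □

## 5. Upper complexity bound

In this section the problem is any strictly complementary problem, and the direction is NT or one of the HKM directions. Constants in $O(\cdot)$ may depend on the problem, $\tau$, and $\beta$.

### 5.1. Technical results

After a scaling, we may assume in Lemma 2.1 that $X^*=\Pi:=\mathrm{diag}(I,0)$ and $S^*=\Pi':=I-\Pi$. We use the familiar rescaling of these blocks by $\sqrt\mu$ (compare [7, 8]). For a pair that satisfies the linear constraints and has $\mu>0$, put

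$$T_\mu=\Pi+\mu^{-1/2}\Pi',\qquad \tilde X=T_\mu XT_\mu,\qquad \tilde S=\mu^{-1}T_\mu^{-1}ST_\mu^{-1},\qquad E=\tilde X+\tilde S-2I .$$

Let $\mathcal P_\mu$ be the orthogonal projector of $S^n$ onto $T_\mu\mathcal LT_\mu$. Since $\tilde X-\Pi$ lies in this subspace and $\tilde S-\Pi'$ is orthogonal to it,

$$\tilde X=\Pi+\mathcal P_\mu(I+E),\qquad \tilde S=\Pi'+(1-\mathcal P_\mu)(I+E).\tag{9}$$

**Lemma 5.1** *On the central path, $\tilde X=I+O(\sqrt\mu)$ and $\tilde S=I+O(\sqrt\mu)$. Moreover, $\mathcal P_\mu=\mathcal P+O(\sqrt\mu)$ for an orthogonal projector $\mathcal P$ with $\mathcal P\Pi'=\Pi'$ and $\mathcal P\Pi=0$. This projector commutes with taking the $(1,1)$ block, the off-diagonal part, and the $(2,2)$ block.*

**Proof** Lemma 2.1 gives $\tilde X_{11}=I+O(\mu)$, $\tilde S_{22}=I+O(\mu)$, and $\tilde X_{12},\tilde S_{12}=O(\sqrt\mu)$. The estimates for the remaining blocks follow from $\tilde X\tilde S=I$.

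Choose a basis of $\{Z\in\mathcal L:Z_{12}=0,\ Z_{22}=0\}$. Extend it to a basis of $\{Z\in\mathcal L:Z_{22}=0\}$, and then to a basis of $\mathcal L$. Give the three groups of basis elements the levels $j=0,1,2$.

For $Z$ of level $j$, the matrix $\mu^{j/2}T_\mu ZT_\mu$ is a polynomial in $\sqrt\mu$. Its constant term is the $(1,1)$ block, the off-diagonal part, or the $(2,2)$ block of $Z$, respectively. These constant terms are linearly independent, so we can take $\mathcal P$ to be the projector onto their span. Letting $\mu\to0$ in (9) along the central path gives $\mathcal P\Pi'=\Pi'$ and $\mathcal P\Pi=0$. □

Put $\mathcal Q=1-\mathcal P$. Every $E\in S^n$ has the orthogonal decomposition $E=E_0+E_1+E_2$, where $E_1$ is its off-diagonal part and

$$E_0=\Pi(\mathcal PE)\Pi+\Pi'(\mathcal QE)\Pi',\qquad E_2=\Pi'(\mathcal PE)\Pi'+\Pi(\mathcal QE)\Pi .$$

In problem (5), $E_0$ corresponds to $\kappa$ and $E_1$ to $u/\sqrt\mu$. Define $\mathcal TE=E_0+\frac12E_1$.

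We first study the *limit model*, in which $\mathcal P_\mu$ is replaced by $\mathcal P$. Here $X=I+\mathcal PE$ and $S=I+\mathcal QE$, and the primal and dual directions lie in the ranges of $\mathcal P$ and $\mathcal Q$. The predictor right-hand side is $H_P(\sigma I-XS)$, with $\sigma\in[0,1]$. Put

$$F=\Delta X^a+\Delta S^a+(1-\sigma)I,\qquad G=\Delta X^c+\Delta S^c,\qquad \Phi=E+\alpha F+2g(\alpha)G .$$

With $\varrho=1-\alpha+\alpha\sigma$, the arc of the model is

$$X(\alpha)=\Pi+\varrho\Pi'+\mathcal P\Phi,\qquad S(\alpha)=\varrho\Pi+\Pi'+\mathcal Q\Phi.\tag{10}$$

**Lemma 5.2** *For small $E$, uniformly in $\alpha,\sigma\in[0,1]$,*

$$\Phi=E+\big(\alpha+2g(\alpha)(1-\sigma)\mathcal T\big)\big((1-\sigma)\mathcal T-1\big)E+Y,$$

*where $\|Y_1\|=O(\|E\|\,\|E_1\|)$ and $\|Y_0\|+\|Y_2\|=O(\sigma\|E\|^2+\|E_1\|^2)$.*

**Proof** At $E=0$ we have $W=I$, and the Newton operator is the identity on $\Delta X+\Delta S$. Hence $F$ and $G$ are smooth in $(E,\sigma)$ for small $E$.

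At $E=0$, the directions are $\Delta X^a=-(1-\sigma)\Pi'$ and $\Delta S^a=-(1-\sigma)\Pi$, and the corrector is zero. Both matrices $M$ in (1) vanish there, so the variation of $W$ has no first-order effect. The symmetric part of $(\mathcal PZ)\Pi+\Pi'(\mathcal QZ)$ is $\mathcal TZ$. The two Newton equations therefore give

$$F=\big((1-\sigma)\mathcal T-1\big)E+O(\|E\|^2),\qquad G=(1-\sigma)\mathcal TF+O(\|E\|^2).$$

Let $Y$ now denote the nonlinear remainder of either $F$ or $G$. Conjugation by $\Pi-\Pi'$ preserves the model and changes only the sign of $E_1$. Thus $Y_1$ is odd in $E_1$, while $Y_0$ and $Y_2$ are even in $E_1$. This proves the estimate for $Y_1$. It also shows that $Y_0$ and $Y_2$ differ by $O(\|E_1\|^2)$ from their values at $E_0+E_2$.

Finally, let $E_1=0$ and $\sigma=0$. Then the predictor is exactly $\Delta X^a=-\Pi'X\Pi'$, $\Delta S^a=-\Pi S\Pi$. Its product is zero, so $F=-E_2$, $G=0$, and $Y=0$. Since $\partial Y/\partial\sigma=O(\|E\|^2)$, we get $Y=O(\sigma\|E\|^2)$ whenever $E_1=0$. □

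Because $2g(1)=2$, the linear part of $\Phi$ at $\alpha=1$ is

$$(1-\sigma)(1-2\sigma)E_0-\tfrac12\sigma(1-\sigma)E_1.\tag{11}$$

The coefficient of $E_1$ vanishes at $\sigma=0$. This is the property of the ellipse of [13] on which the upper bound rests.

### 5.2. Step size selection

Let $\bar\tau=\min\{\tau,\frac1{10}\}$. Let $\Omega(d)$ be the set of strictly feasible pairs with

$$\|E_0\|\le d,\qquad\|E_1\|\le d^2,\qquad\|E_2\|\le d .$$

**Lemma 5.3** *Fix $\gamma\in(\frac12,1)$, and let $d$ be sufficiently small. Suppose that $(X,S)\in\Omega(d)$ and that $\tau_k=\sigma\in[d^{2\gamma},\bar\tau]$. Suppose also that either $\mu\le d^{13}$, or $\mu\le d^6$ and $\sigma\ge d^{1/4}$. Then $\bar\alpha_k=1$. The new point has $\mu_+=\sigma\mu$ and belongs to $\Omega(d_+)$, where*

$$d_+=\big(1-\gamma(3\sigma-2\sigma^2)\big)d\ge0.72\,d .$$

**Proof** Either assumption on $\mu$ implies $\sqrt\mu\le\sigma^2d^{9/4}$. By (9), $\tilde X$ and $\tilde S$ are $I+O(d)$. Hence $R^+=0$ and $\mu(\alpha)=\varrho\mu$.

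The scaled point and its directions depend smoothly on $E$, $\sigma$, and the projector in (9). By Lemma 5.1, the true arc in the current scaling therefore differs from (10) by $O(\sqrt\mu)$. Passing to the scaling for $\mu(\alpha)$ multiplies each block by $1$, $\varrho^{-1/2}$, or $\varrho^{-1}$. Since $\varrho\ge\sigma$, the matrix $E$ of the point $(X(\alpha),S(\alpha))$ is

$$E(\alpha)=\Phi_0+\varrho^{-1/2}\Phi_1+\varrho^{-1}\Phi_2+O(\sigma d^{9/4}).\tag{12}$$

As $\sigma\ge d^2$, Lemma 5.2 gives $Y_1=O(d^3)$ and $Y_0,Y_2=O(\sigma d^2)$. It follows that

$$\Phi_0=O(d),\qquad\Phi_1=O(d^2),\qquad\Phi_2=(1-\alpha)E_2+O(\sigma d^2).$$

Using $\varrho\ge\max\{1-\alpha,\sigma\}$, we conclude that $E(\alpha)=O(d)$ on $[0,1]$. By (9), the whole arc is positive definite and satisfies $\lambda_{\min}(X(\alpha)S(\alpha))\ge\mu(\alpha)/4$. Thus $\bar\alpha_k=1$.

At $\alpha=1$, (11) and (12) yield

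$$\|E_0(1)\|\le(1-3\sigma+2\sigma^2)d+O(\sigma d^2),$$

$$\|E_1(1)\|\le\tfrac12\sqrt\sigma\,d^2+O(d^{3-\gamma}+d^{9/4}),\qquad \|E_2(1)\|=O(d^2).$$

For small $d$, these bounds are at most $d_+$, $d_+^2$, and $d_+$, respectively. □

The next lemma shows that short steps lead into $\Omega(d)$.

**Lemma 5.4** *Start at any point of $\mathcal N(\tau,\beta)$. For all sufficiently large $N$, Step 4 allows $N$ consecutive iterations with $\tau_k=\tau$ and $\alpha_k=N^{-1/2}$. They end at a point of $\Omega(d)$ with $\mu\le d^{13}$, where $d=N^{-1/10}$.*

**Proof** Scale the current point so that $\mu=1$ and $X=S=\mathrm{diag}(\sqrt{\lambda_i})$. The $\lambda_i$ lie in $[(1-\beta)\tau,n]$, and the projector onto the scaled subspace ranges over a compact set. Hence the directions are uniformly bounded. For small $\alpha$ the arc is thus positive definite, and

$$H_P(X(\alpha)S(\alpha))=XS+\alpha(R^-+\sqrt nR^+)+O(\alpha^2).$$

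As in [6], we use that a matrix $M$ with real eigenvalues $\lambda_i(M)$ satisfies $\sum_i(\lambda_i(M)^+)^2\le\|H_P(M)^+\|^2$. This follows by putting $PMP^{-1}$ in Schur form. The function $\|Q^+\|$ is monotone and 1-Lipschitz, and $\mu(\alpha)\le1$. So the norm in the definition of $\mathcal N(\tau,\beta)$ at $(X(\alpha),S(\alpha))$ is at most

$$\big\|\big((1-\alpha)R^-+(1-\alpha\sqrt n)R^+\big)^+\big\|+O(\alpha^2)\le(1-\alpha)\beta\tau+O(\alpha^2).$$

By (4), this is at most $\beta\tau\mu(\alpha)$ for all $\alpha$ below a uniform positive threshold. The steps are therefore allowed.

Let $\psi=-\log\det(XS/\mu)\ge0$, which is bounded on $\mathcal N(\tau,\beta)$. Let $r_i$ be the diagonal entries of $R^-+\sqrt nR^+$. Then $r_i\ge\tau-\lambda_i$, with equality if $\lambda_i\ge1$. Using $\sum_i\lambda_i=n$, we find along the arc that

$$\psi'(0)=\sum_ir_i\Big(1-\frac1{\lambda_i}\Big)\le\sum_i(\tau-\lambda_i)\Big(1-\frac1{\lambda_i}\Big)=-\tau\sum_i\Big(\frac1{\lambda_i}-1\Big)\le-\tau\psi .$$

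Hence $\psi(\alpha)\le(1-\tau\alpha)\psi+O(\alpha^2)$ uniformly. After $N$ steps, $\psi=O(N^{-1/2})$, and (4) gives $\mu\le e^{-\sqrt N/2}\mu_0$.

Return to the original coordinates, and let $x_1,\dots,x_{2n}$ be the eigenvalues of $X_\mu^{-1}X$ and $S_\mu^{-1}S$ at the final point. The identity $\langle X-X_\mu,S-S_\mu\rangle=0$ gives $\sum_ix_i=2n$, and also $\prod_ix_i=e^{-\psi}$. Thus $\sum_i(x_i-1-\log x_i)=\psi$, so $x_i=1+O(\sqrt\psi)$. By Lemma 5.1, $\|E\|=O(\sqrt\psi+\sqrt\mu)=O(N^{-1/4})$, which is at most $d^2$ for large $N$. □

### 5.3. Iteration bound

**Theorem 5.5** *Apply the algorithm with the NT direction or an HKM direction to a strictly complementary problem, starting anywhere in $\mathcal N(\tau,\beta)$. Then:*

*(i)* $\displaystyle\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\sqrt{\log\varepsilon^{-1}}}\le\sqrt{\frac2{\Lambda(\bar\tau)}}$, *where $\bar\tau=\min\{\tau,\frac1{10}\}$.*

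*(ii) For every $c>\frac16$, some run satisfies $k\,\mu_{k+1}/\mu_k\to c$. In particular, its gap converges Q-superlinearly.*

**Proof** (i) Fix $\gamma\in(\frac12,1)$, and put

$$L=\log\frac n\varepsilon,\qquad \Lambda_\gamma=-\log\big(1-\gamma(3\bar\tau-2\bar\tau^2)\big),\qquad N=\lceil L^{1/3}\rceil,$$

$$j=\Big\lceil\sqrt{L/(2\gamma\Lambda_\gamma)}\Big\rceil,\qquad \hat d=N^{-1/10}e^{-\Lambda_\gamma j}.$$

For small $\varepsilon$, perform the $N$ short steps of Lemma 5.4. Then take longest steps in three stages. In each stage, Lemma 5.3 applies at every iteration.

1. Take $j$ steps with target $\bar\tau$. Each multiplies $d$ by $e^{-\Lambda_\gamma}$, and preserves $\mu\le d^6$ because $\bar\tau\le0.72^6$. We arrive in $\Omega(\hat d)$ with $\mu\le\hat d^{\,6}$.
2. Take 28 steps with target $\hat d^{\,1/4}$. The iterates stay in $\Omega(\hat d)$, and afterwards $\mu\le\hat d^{\,13}$.
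3. Take $j$ steps with target $\hat d^{\,2\gamma}$. The iterates stay in $\Omega(\hat d)$, and afterwards $\mu\le e^{-2\gamma\Lambda_\gamma j^2}\le\varepsilon/n$.

Hence $K(\varepsilon)\le N+2j+28=(1+o(1))\sqrt{2L/(\gamma\Lambda_\gamma)}$. Letting $\gamma\to1$ proves (i).

(ii) Choose $\gamma\in(\frac12,1)$ with $6\gamma^2c>1$. Apply Lemma 5.4 with a large $N$, and put $d_0=N^{-1/10}$. In the $j$th subsequent iteration, $j=0,1,\dots$, take the longest step with target

$$\sigma_j=\frac c{l_j},\qquad l_j=j+c\,d_0^{-2\gamma}.$$

Define $d_{j+1}=(1-\gamma(3\sigma_j-2\sigma_j^2))d_j$. If $N$ is large, all $\sigma_j$ are small, and

$$\Big(\frac{d_{j+1}}{d_j}\Big)^{2\gamma}\le\exp\Big(-\frac{2\gamma^2(3-2\sigma_j)c}{l_j}\Big)\le e^{-1/l_j}\le\frac{l_j}{l_j+1}.$$

Thus $d_j^{2\gamma}\le\sigma_j$ for all $j$. The condition $\mu\le d_j^{13}$ is preserved, because $\sigma_j\le0.72^{13}$ for large $N$. By induction, Lemma 5.3 applies at every iteration, and the gap ratios equal $\sigma_j$. □

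The schedule in (i) depends only on $\varepsilon$, $n$, $\tau$, and $\gamma$. The problem and the starting point determine only how small $\varepsilon$ must be. Theorems 4.5 and 5.5 together give the main result.

**Corollary 5.6** *Let the NT direction be used. For every strictly complementary problem and every starting point in $\mathcal N(\tau,\beta)$, we have $K(\varepsilon)=O(\sqrt{\log\varepsilon^{-1}})$ as $\varepsilon\to0$. For problem (5) and a regular starting point, $K(\varepsilon)=\Theta(\sqrt{\log\varepsilon^{-1}})$. If moreover $\tau\le\frac1{10}$, then*

$$K(\varepsilon)=(1+o(1))\sqrt{2\log\varepsilon^{-1}/\Lambda(\tau)},$$

*and no strictly complementary problem has a larger leading constant.*

## 6. Concluding remarks

Under strict complementarity, varying the target reduces the asymptotic dependence on the accuracy of the algorithm of [13] from $\log\varepsilon^{-1}$ to $\sqrt{\log\varepsilon^{-1}}$. For the NT direction no further reduction is possible in the worst case. The obstruction comes from nonuniqueness of the optimal solution. An iteration can shrink the off-diagonal block only by a factor comparable to the distance from the center of the optimal face. That distance decreases appreciably only in iterations that shrink the block by a bounded factor.

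The results concern a fixed problem as $\varepsilon\to0$, and they say nothing about the factor $\sqrt n$. The lower bound does not cover targets larger than $\tau$, such as the centering steps of [8], or step sizes strictly between $\frac12$ and $\bar\alpha_k$. We leave open the lower bound for the HKM directions and the exact constant for $\frac1{10}<\tau\le\frac14$.
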